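\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{fullpage, amsmath, amssymb, amsthm, bbm, algorithm, algorithmic}

\newcommand\E{\mathbb{E}}
\newcommand\ind{\mathbbm{1}}
\newcommand\cH{\mathcal{H}}
\newcommand\cX{\mathcal{X}}
\newcommand\cost{\mathbf{C}}
\newcommand\unif{\mathbf{u}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\title{Online Multiclass Boosting with Batch Weak Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of online boosting assumes weak learners that already work online. We show that an ordinary batch weak learner, used as a black box, is enough. For every base class of finite Littlestone dimension, one parameter-free booster makes a number of mistakes that is polynomial in the inverse edge $1/\gamma$, on adversarial streams of any length. Known reductions give exponential bounds. We also find the exact degree of the polynomial. Over classes of dual Littlestone dimension $D$, with a fixed number $k$ of labels, the optimal mistake bound is $\gamma^{-(2D-1)}$ up to logarithmic factors. A second booster, a simple weighted vote, makes $(k/\gamma)^{O(d/\gamma)}$ mistakes on classes of Littlestone dimension $d$. This is optimal up to a logarithmic factor in the exponent once $d$ exceeds a constant multiple of $\log(2/\gamma)$.
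\end{abstract}

\section{Introduction}
\textit{Boosting} is useful because it needs to know nothing about its weak learner. Given a procedure that fits weighted data slightly better than chance, the booster calls it repeatedly and combines the results. \citet{mukherjee2013} settled what ``better than chance'' should mean for multiclass data in the batch setting.

In the \textit{online setting} the theory starts from a different object. \citet{chen2012} and \citet{bkl2015} assume a weak learner that beats chance on a stream, and \citet{jung2017} formulated this assumption for $k$ labels. Later work improved the adaptive algorithms \cite{foster2018} and treated agnostic and probabilistic prediction \cite{raman2022, noarov2026}, still with online weak learners. To justify their condition, \citet[Appendix A]{jung2017} derive it from the batch condition when the base class has finite Littlestone dimension. That derivation, however, discards the batch learner. It takes a full description of the base class and runs a large pool of experts, each of which computes Littlestone dimensions of subclasses. It therefore leaves open whether the batch weak learner itself can be boosted into an online learner, and at what price.

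The closest results concern \textit{consistent oracles}, which return a hypothesis fitting all past examples and so have edge $1$. For binary classes of Littlestone dimension $d$, \citet{assos2023} and \citet{ks2024} obtain $2^{O(d)}$ mistakes from such an oracle, and an exponential bound is necessary \cite{ks2024, ahr2025}. Batch boosting turns a weak learner of edge $\gamma$ into a consistent oracle for majority votes. But the bound on the dimension of these votes grows polynomially in $1/\gamma$ \cite{abms2020}, so this route gives a guarantee exponential in a power of $1/\gamma$. Similarly, the bound of \citet{assos2023} on threshold patterns in convex hulls is $2^{O(d/\gamma^2)}$. Nor is there a general theorem for partial concept classes that would cover large-margin votes: oracle-based online learning of partial classes can fail even in dimension one \cite{ahr2025}.

We determine the price of using a batch weak learner online. Our main algorithm (Algorithm \ref{alg:prefix}) makes $\tilde O(\gamma^{-(2D-1)})$ mistakes, where $D$ is the dual Littlestone dimension of the base class, and no black-box booster has a smaller exponent (Theorems \ref{thm:main} and \ref{thm:lower}). To our knowledge this is the first polynomial bound. It yields a dichotomy: a base class admits either a polynomial mistake bound or no finite one (Corollary \ref{cor:dichotomy}). It also gives an efficient reduction from the online weak learning condition to the batch one, with nearly optimal excess loss (Corollary \ref{cor:link}). For the complementary regime, where the dimension is large and the edge is moderate, we give a voting algorithm (Algorithm \ref{alg:harmonic}) with $(k/\gamma)^{O(d/\gamma)}$ mistakes and a lower bound of $2^{\Omega(d/\gamma)}$.

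\section{Preliminaries}
Let $\cX$ be a domain, $[k]=\{1,\dots,k\}$ the label set with $k\ge2$, and $\cH\subseteq[k]^{\cX}$ the \textit{base class}. In each round an adversary shows an instance, the booster predicts a label, and the true label is revealed. At any time the booster may pass some of the revealed examples, with a cost matrix, to a weak learner $WL$. It gets back a hypothesis from $\cH$, which it can evaluate anywhere. The booster is \textit{black-box}: it has no other access to $\cH$. Queries are restricted to revealed examples as in \cite{ks2024}, since a weak learner promises nothing on mislabeled data.

\subsection{Batch weak learning condition}
Let $\unif^y_\gamma$ be the distribution on $[k]$ that draws $y$ with probability $\gamma$ and a uniform label otherwise. We use the edge-over-random condition of \citet{mukherjee2013}, which is also the starting point of \cite{jung2017}.

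\begin{definition}{\bf(Batch weak learner)}
\label{def:wl}
$WL$ has edge $\gamma\in(0,1]$ on a stream if the following holds. Given any examples $(x_1,y_1),\dots,(x_m,y_m)$ from the stream and any $\cost\in\mathbb R^{m\times k}$ with $\cost[t,y_t]=\min_l\cost[t,l]$ for all $t$, it returns $h\in\cH$ with
\[
\sum_t\cost[t,h(x_t)]\le\sum_t\E_{l\sim\unif^{y_t}_\gamma}\cost[t,l].
\]
\end{definition}

Our algorithms need less. Given a distribution $p$ on pairs $(t,l)$ with $l\ne y_t$, put $\cost[t,l]=p(t,l)$ and $\cost[t,y_t]=-\sum_{l\neq y_t}p(t,l)$. We refer to this as \textit{calling $WL$ on $p$}. The answer satisfies
\begin{equation}
\label{eq:edge}
\E_{(t,l)\sim p}\big[\ind(h(x_t)=y_t)-\ind(h(x_t)=l)\big]\ge\gamma .
\end{equation}

\begin{remark}
Condition (\ref{eq:edge}) is a form of the necessary and sufficient condition for batch boostability in \cite{mukherjee2013}. All our upper bounds use only (\ref{eq:edge}), and all our lower bounds hold under the stronger Definition \ref{def:wl}.
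\end{remark}

\subsection{Littlestone dimension and its dual}
\label{sec:dim}
The multiclass Littlestone dimension \cite{littlestone1988, daniely2015} is defined recursively. The empty class has dimension $-1$, and every other class has dimension at least $0$. For $r\ge0$, $\Ldim(G)\ge r+1$ if there are an instance $x$ and labels $a\ne b$ such that $\{h\in G:h(x)=a\}$ and $\{h\in G:h(x)=b\}$ both have dimension at least $r$.

Exchanging instances and hypotheses defines $\dim(V)$ for $V\subseteq\cX$. Thus $\dim(V)\ge r+1$ if some $h\in\cH$ has two level sets $\{x\in V:h(x)=a\}$ of dimension at least $r$. The \textit{dual Littlestone dimension} of $\cH$ is $\dim(\cX)$. Both dimensions are monotone under inclusion. If $V$ is nonempty and has finite dimension, the definition gives
\begin{equation}
\label{eq:unique}
\text{each $h\in\cH$ has at most one level set in $V$ of dimension $\dim(V)$.}
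\end{equation}

The \textit{standard optimal algorithm} (SOA) appears only in our proofs. It keeps a class $G$, initially $\cH$, and predicts a label $a$ maximizing $\Ldim\{h\in G:h(x)=a\}$. After a mistake, and only then, it restricts $G$ to the hypotheses that are correct on that example. Each restriction lowers $\Ldim(G)$. So if $\Ldim(\cH)\le d$, it errs at most $d$ times on a sequence labeled by a member of $\cH$. Conversely, any deterministic learner with this guarantee shows that $\Ldim(\cH)\le d$ \cite{daniely2015}.

The \textit{record} of a run lists the steps at which the SOA errs and the true labels at those steps. Runs of length $n$ have at most $\sum_{i\le d}\binom ni k^i$ possible records, and a run can be replayed from its record and its instances. This device is due to \citet{bps2009}.

\section{An optimal algorithm}
An ensemble retrained after every mistake always fits the past, but it may misclassify the next instance every time. Our booster therefore keeps ensembles of several ages. It uses them to compare instances, and it predicts with the label of a similar past example.

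\subsection{The PrefixBoost algorithm}
The booster stores only its mistakes, and from now on $(x_t,y_t)$ denotes the $t^{th}$ of them. A hypothesis $h$ \textit{separates} $x$ and $x'$ if $h(x)\ne h(x')$. Two instances \textit{agree} on a set of hypotheses if no member of the set separates them. After mistake $j$ the booster builds a set $E_j$ that separates every two stored examples with different labels. This step is the graph separation boosting of \citet{aghm2021}.

For an integer $m\ge0$, let $P(m)=\{2^i\lfloor m/2^i\rfloor:i\ge0\}$ be the set of its binary \textit{prefixes}. For example, $P(13)=\{0,8,12,13\}$. If $j\in P(m)$, then $P(j)=\{j'\in P(m):j'\le j\}$. Put $E_0=\emptyset$ and $F_j=\bigcup_{j'\in P(j)}E_{j'}$. With $m$ mistakes stored, the booster matches a new instance against the stored ones on the ensembles indexed by $P(m)$, oldest first, for as long as some match remains.

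\begin{algorithm}[h]
\caption{PrefixBoost}
\label{alg:prefix}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $m=0$
\FOR{each instance $x$}
\IF{$m=0$}
\STATE Predict $1$
\ELSE
\STATE Find the largest $a\in P(m)$ such that $x$ agrees on $F_a$ with some $x_s$, $s\le m$
\STATE Take the largest such $s$ and predict $y_s$
\ENDIF
\IF{the true label $y$ differs from the prediction}
\STATE Set $m=m+1$, $(x_m,y_m)=(x,y)$ and $E_m=\emptyset$
\WHILE{some pairs $s<t\le m$ have $y_s\ne y_t$ while $x_s,x_t$ agree on $E_m$}
\STATE Let $p$ draw such a pair uniformly and then $(s,y_t)$ or $(t,y_s)$ with equal probability
\STATE Call $WL$ on $p$ and add the answer to $E_m$
\ENDWHILE
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Mistake bound and its optimality}
The following is our main result. It is proved in Appendix \ref{app:main}.

\begin{theorem}{\bf(Mistake bound of PrefixBoost)}
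\label{thm:main}
Let $\cH$ have dual Littlestone dimension at most $D$, where $D\ge1$. On any stream on which $WL$ has edge $\gamma$, the number of mistakes of PrefixBoost satisfies
\[
M\le k^{2D+1}\Big(cD\ln\frac{kD}{\gamma}\Big)^{4D}\,\gamma^{-(2D-1)},
\]
where $c$ is a universal constant. The algorithm calls $WL$ at most $O(\gamma^{-1}\log(M+1))$ times per mistake, and it evaluates $O(\gamma^{-1}\log^2(M+1))$ hypotheses on each new instance.
\end{theorem}

The algorithm is deterministic and is told neither $\gamma$ nor $D$. The exponent arises as follows. Each mistake confuses two instances, the new one and its stored match. If there are many mistakes, we can pass to roughly a $\gamma$ fraction of them and lower the dimension of one side of these pairs. This can happen $D$ times on each side. However, matched instances agree on the older ensembles, which couples the two sides and makes one of the $2D$ steps nearly free. The next theorem, proved in Appendix \ref{app:lower}, shows that all the remaining steps are needed.

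\begin{theorem}{\bf(Lower bound in the dual dimension)}
\label{thm:lower}
Let $D\ge1$ and $\gamma\le\frac1{8kD}$. For every black-box booster, there are a class of dual Littlestone dimension at most $D$, a stream, and a weak learner of edge $\gamma$ on which the expected number of mistakes is at least
\[
\tfrac12\,(8kD\gamma)^{-(2D-1)}.
\]
The booster may be randomized, know $\gamma$ and $D$, and make any finite number of calls.
\end{theorem}

Two consequences are proved in Appendix \ref{app:link}.

\begin{corollary}{\bf(Dichotomy)}
\label{cor:dichotomy}
If $\Ldim(\cH)<\infty$, the mistake bound of PrefixBoost for $\cH$ is polynomial in $1/\gamma$. If $\Ldim(\cH)=\infty$, no booster has a finite mistake bound for $\cH$, for any $\gamma$.
\end{corollary}

The \textit{online weak learning condition} of \citet{jung2017}, with parameters $\delta,\gamma$ and excess loss $S$, requires that for each horizon $T$, with probability at least $1-\delta$,
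\begin{equation}
\label{eq:online}
\sum_{t=1}^Tw_t\cost_t[y_t,\hat y_t]\le\frac{1-\gamma}k\sum_{t=1}^Tw_t+S .
\end{equation}
Here $t$ runs over all rounds, $w_t\in[0,1]$, and $\cost_t$ is a nonnegative $k\times k$ matrix with zero diagonal and unit row sums. The example, weight and matrix of a round may depend on all earlier rounds.

\begin{corollary}{\bf(From the batch condition to the online condition)}
\label{cor:link}
Let $\gamma\le\frac12$ and let $M$ be the bound of Theorem \ref{thm:main}. A batch weak learner of edge $\gamma$ yields a black-box online learner satisfying (\ref{eq:online}) with $S=2\gamma M+\frac k{8\gamma}\ln\frac1\delta$. For fixed $k$, $D\ge2$ and $\delta\le\frac12$, this is $\tilde O(\gamma^{-(2D-2)})$, and every black-box construction needs $S=\Omega(\gamma^{-(2D-2)})$ as $\gamma\to0$.
\end{corollary}

\section{A voting algorithm}
Theorem \ref{thm:main} is sharp when the dimension is fixed and the edge is small. The dual dimension can be much larger than the Littlestone dimension $d$, so a bound in terms of $d$ is also of interest. The algorithm of this section provides one. It predicts by a weighted vote and calls $WL$ once per mistake.

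\subsection{The HarmonicBoost algorithm}
Past mistakes and past hypotheses both get weight inversely proportional to their age. The two sets of weights are then the two halves of the discrete Hilbert transform. Harmonic weights and this transform were used by \citet{fm2026} for calibration and approachability. What we need in addition is a bound on the transform that holds uniformly over a Littlestone class (Lemma \ref{lem:maximal}).

\begin{algorithm}[h]
\caption{HarmonicBoost}
\label{alg:harmonic}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $m=0$
\FOR{each instance $x$}
\STATE Predict $\hat y\in\argmax_l\sum_{j=1}^m\ind(h_j(x)=l)/(m-j+\frac12)$ and receive $y$
\IF{$\hat y\ne y$}
\STATE Set $m=m+1$ and $(x_m,y_m,\hat y_m)=(x,y,\hat y)$
\STATE Get $h_m$ by calling $WL$ on $p(t,\hat y_t)\propto1/(m-t+\frac12)$, $t\le m$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Mistake bound and comparison with PrefixBoost}
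Both parts of the next theorem are proved in Appendix \ref{app:harmonic}.

\begin{theorem}{\bf(Bounds in the Littlestone dimension)}
\label{thm:harmonic}
Let $d\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $\Ldim(\cH)\le d$ and $WL$ has edge $\gamma$, then HarmonicBoost makes at most $(k/\gamma)^{cd/\gamma}$ mistakes, where $c$ is a universal constant.
\item[(b)] If $d\ge6+2\log_2(1/\gamma)$, then every black-box booster makes at least $\frac12\,2^{d/(4\gamma)}$ expected mistakes for some class with $\Ldim(\cH)\le d$, some stream, and some weak learner of edge $\gamma$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\gamma=1$ and $k=2$, part (a) recovers the $2^{O(d)}$ bound of \cite{assos2023, ks2024}.
\end{remark}

The two algorithms cover different regimes. For a fixed class and small $\gamma$, PrefixBoost has the exponentially better guarantee. Part (b) shows that the degree of its polynomial cannot be made polynomial in $d$. There is no need to choose between the algorithms: running both, and following the one with fewer mistakes so far, costs at most twice the smaller bound plus one. Two gaps remain, namely the polylogarithmic factor between Theorems \ref{thm:main} and \ref{thm:lower} (with its dependence on $k$ and $D$), and the factor $\log(k/\gamma)$ between the exponents in Theorem \ref{thm:harmonic}.

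\appendix
\section{Consequences for the two weak learning conditions}
\label{app:link}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
Let $\Ldim(\cH)=d<\infty$. By Theorem \ref{thm:main}, it suffices to show that the dual dimension is finite. We use the known fact that a \textit{binary} class of finite Littlestone dimension has finite dual Littlestone dimension \cite{almm2019, bhaskar2021}.

Consider the binary class $\mathcal G=\{\ind(h(\cdot)=a):h\in\cH,\ a\in[k]\}$. Its dual dimension is at least that of $\cH$, because $\ind(h(\cdot)=a)$ separates the level set $a$ of $h$ from all the others. Suppose $\mathcal G$ shatters a tree of depth $n$, meaning that each of its $2^n$ paths is realized by some pair $(h,a)$. Run the SOA along such a path with the labels given by $h$. Starting at the root, the record of this run gives the value of $h$ at the current node, and $a$ then gives the next node. Hence $2^n\le k\sum_{i\le d}\binom nik^i$, which bounds $n$. So $\mathcal G$ has finite Littlestone dimension, and the first claim follows.

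If $\Ldim(\cH)=\infty$, let the stream follow a uniformly random path in a shattered tree of depth $n$. Let $WL$ return a member of $\cH$ consistent with the submitted examples, chosen as a function of those examples only. It has edge $1$, and hence edge $\gamma$. Every prediction is wrong with probability at least $\frac12$, and $n$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:link}]
Run PrefixBoost. In each round output its prediction with probability $2\gamma$, and a uniform label otherwise. The cost $X_t\in[0,w_t]$ then has conditional mean
\[
\mu_t\le\frac{1-2\gamma}kw_t+2\gamma\,\ind(\text{PrefixBoost errs in round }t).
\]
By Hoeffding's lemma and $w_t^2\le w_t$, the process $\exp(\eta\sum_t(X_t-\mu_t)-\frac{\eta^2}8\sum_tw_t)$ is a supermartingale. Take $\eta=8\gamma/k$. By Markov's inequality, $\sum_t(X_t-\mu_t)\le\frac\gamma k\sum_tw_t+\frac k{8\gamma}\ln\frac1\delta$ with probability at least $1-\delta$. This gives (\ref{eq:online}).

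For the lower bound, use the random stream of Appendix \ref{app:lower}. It has length $n\ge(8kD\gamma)^{-(2D-1)}$, and each label is uniform on $\{1,2\}$ given everything the learner has seen. Take $w_t=1$, $\cost_t[1,2]=\cost_t[2,1]=\frac2k$, and $\cost_t[1,l]=\cost_t[2,l]=\frac1k$ for $l\ge3$. The other rows are arbitrary. Any prediction costs $\frac1k$ plus a martingale difference of size at most $\frac1k$. By Chebyshev's inequality, the total cost is at least $(n-2\sqrt n)/k$ with probability at least $\frac34$. The same then holds for some fixed label sequence, so (\ref{eq:online}) forces $S\ge(\gamma n-2\sqrt n)/k$. For $D\ge2$ and $\gamma\to0$, this is $\Omega(\gamma^{-(2D-2)})$.
\end{proof}

\section{Analysis of PrefixBoost}
\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
Consider any finite initial part of the run, with $M\ge2$ mistakes. Set
\[
L=\lceil\log_2(M+1)\rceil,\qquad N=3L/\gamma,\qquad K=2kNL=6kL^2/\gamma .
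\]
Thus $2^{L-1}\le M<2^L$, $L\ge2$ and $N\ge6$. For $2\le t\le M$, let $a(t)\in P(t-1)$ and $s(t)<t$ be the values of $a$ and $s$ used in the round of mistake $t$. Then $x_t$ and $x_{s(t)}$ agree on $F_{a(t)}$, and $y_t\ne y_{s(t)}$.

\begin{lemma}
\label{lem:basic}
The run has the following properties.
\begin{enumerate}
\item[(i)] $|E_j|\le N$ and $|F_j|\le NL$ for all $j\le M$.
\item[(ii)] The pair $(s(t),a(t))$ determines $t$.
\item[(iii)] If $s<t$, then some member of $\cH$ separates $x_s$ and $x_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A pair $s<t$ contributes two terms to (\ref{eq:edge}), one for $(s,y_t)$ and one for $(t,y_s)$. They cancel if $h(x_s)=h(x_t)$, and otherwise their average is at most $1$. So each call separates at least a $\gamma$ fraction of the remaining pairs. There are fewer than $M^2$ pairs, so the loop ends within $\lceil2\gamma^{-1}\ln M\rceil\le N$ calls. Finally, $P(j)$ has at most $L$ nonzero elements.

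(ii) Suppose $t<t'$ share the pair $(s,a)$. Both $x_t$ and $x_{t'}$ agree with $x_s$ on $F_a$, so they agree with each other there. Since $t>s$, this contradicts the maximality of $s(t')$.

(iii) Suppose $x_s$ and $x_t$ agree on $\cH$. Then $a(t)=t-1$, so $x_{s(t)}$ agrees on $E_{t-1}$ with $x_t$ and hence with $x_s$. By the construction of $E_{t-1}$, $y_s=y_{s(t)}\ne y_t$. But then $E_t$ separates $x_s$ and $x_t$, a contradiction.
\end{proof}

Part (i) gives the stated numbers of calls and evaluations. We also need a standard Sauer-type count (cf. \cite{bhaskar2021}).

\begin{lemma}
\label{lem:sauer}
On a set of instances of dimension at most $e$, where $e\ge0$, any $n$ hypotheses take at most $(1+(k-1)n)^e$ different patterns of values.
\end{lemma}

\begin{proof}
Reveal the $n$ values of an instance in order, each time restricting the set to the observed level set. By (\ref{eq:unique}), at each step we can designate one value so that every other value lowers the dimension. The set never becomes empty, so at most $e$ steps have an undesignated value. The list of these steps and values determines the pattern. Pad the list with blanks to length $e$. Each entry then has at most $1+(k-1)n$ possibilities, given the earlier ones.
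\end{proof}

By the pigeonhole principle, there are labels $y\ne y'$ and a nonempty set $\Omega\subseteq\{2,\dots,M\}$ with $|\Omega|\ge(M-1)/k^2$ such that $y_t=y$ and $y_{s(t)}=y'$ for all $t\in\Omega$. For $B\subseteq\Omega$, define
\[
r(B)=\dim\{x_t:t\in B\},\qquad r'(B)=\dim\{x_{s(t)}:t\in B\}.
\]
For nonempty $B$, let $\med B$ be its $\lceil|B|/2\rceil^{th}$ smallest element.

Call a nonempty $A\subseteq\Omega$ \textit{$r$-good} if every $A'\subseteq A$ with $r(A')<r(A)$ has $|A'|\le|A|/K$. This is a version of the good sets of \citet{ms2014}. Fix an $r$-good set $A$ and $h\in\cH$, and partition $A$ by the value of $h(x_t)$. Since $K>k$, the largest part has dimension $r(A)$. Call its value $\sigma(h)$. By (\ref{eq:unique}) and goodness,
\begin{equation}
\label{eq:center}
r(\{t\in A:h(x_t)=l\})<r(A)\ \text{ for }l\ne\sigma(h),\qquad|\{t\in A:h(x_t)\ne\sigma(h)\}|\le\frac kK|A| .
\end{equation}
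We define $r'$-good sets in the same way. They satisfy (\ref{eq:center}) with $r'$, $x_{s(t)}$ and a value $\sigma'(h)$ in place of $r$, $x_t$ and $\sigma(h)$.

The next lemma couples the two sides. It says that a large $r'$-good set inside an $r$-good set has a subset of relative size about $1/L$, which is far more than $1/K$, on which $r$ drops.

\begin{lemma}
\label{lem:key}
Let $A$ be $r$-good, let $B\subseteq A$ be $r'$-good, and suppose $\med A\le\med B$. Then some $B'\subseteq B$ has $r(B')<r(A)$ and
\[
|B|\le4L\,\big(|B'|+K^{r(A)}\big).
\]
If $r'(B)=0$, the term $K^{r(A)}$ may be replaced by $L$.
\end{lemma}

\begin{proof}
If $|B|=1$, take $B'=\emptyset$. Otherwise at least $|B|/3$ elements of $B$ exceed $p:=\med B$.

We first choose an ensemble. For each $t\in B$ with $t>p$, consider the least $j\in P(t-1)$ with $j\ge p$. Let $2^i$ be the largest power of two dividing $j$. Then $j-2^i\in P(t-1)$, so $j-2^i<p\le j$, which means $j=2^i\lceil p/2^i\rceil$. Since $0\le i<L$, there are at most $L$ possible values of $j$. Hence we can fix $j\ge p$ and $G\subseteq B$ such that
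\[
|G|\ge\frac{|B|}{3L}\quad\text{and}\quad j\in P(t-1)\text{ for all }t\in G .
\]

Next we choose a hypothesis. Let $\sigma$ belong to $A$ and $\sigma'$ to $B$. By (\ref{eq:center}), at most $kN|A|/K<|A|/2$ indices $t\in A$ have $h(x_t)\ne\sigma(h)$ for some $h\in E_j$. At least half of the elements of $A$ are at most $j$. So there is $t_1\in A$ with $t_1\le j$ and $h(x_{t_1})=\sigma(h)$ for all $h\in E_j$. Likewise there is $t_2\in B$ with $t_2\le j$ and $h(x_{s(t_2)})=\sigma'(h)$ for all $h\in E_j$. The examples $t_1$ and $s(t_2)$ are among the first $j$ and have labels $y\ne y'$, so $E_j$ separates them. Thus we can fix $h\in E_j$ with $\sigma(h)\ne\sigma'(h)$. Put
\[
B'=\{t\in B:h(x_t)=\sigma'(h)\}.
\]
By (\ref{eq:center}), $r(B')<r(A)$.

Now let $G_0=\{t\in G:a(t)<j\}$. If $t\in G\setminus G_0$, then $E_j\subseteq F_{a(t)}$, and so $h(x_t)=h(x_{s(t)})$. Hence either $t\in B'$ or $h(x_{s(t)})\ne\sigma'(h)$. The second case covers at most $k|B|/K\le|B|/(12L)$ indices. Therefore
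\[
|B'|+|G_0|\ge\frac{|B|}{3L}-\frac{|B|}{12L}=\frac{|B|}{4L}.
\]

It remains to bound $|G_0|$. For $t\in G_0$, the maximality of $a(t)$ means that $x_t$ agrees on $F_j$ with no earlier stored instance. So the instances indexed by $G_0$ have distinct patterns on $F_j$, and Lemma \ref{lem:sauer} gives $|G_0|\le(kNL)^{r(A)}\le K^{r(A)}$.

If $r'(B)=0$, then the instances $x_{s(t)}$, $t\in B$, all agree on $\cH$. By Lemma \ref{lem:basic}(iii), $s(t)$ is constant on $B$. For $t\in G_0$, the value $a(t)$ lies in $P(j)\setminus\{j\}$, which has at most $L$ elements. By Lemma \ref{lem:basic}(ii), $|G_0|\le L$.
\end{proof}

We apply this lemma twice. The first application already gives the exponent $2D$.

\begin{lemma}
\label{lem:crude}
Every nonempty $B\subseteq\Omega$ satisfies $|B|\le8L\,K^{r(B)+r'(B)}$.
\end{lemma}

\begin{proof}
It suffices to treat a nonempty $B$ that maximizes $|B|K^{-r(B)-r'(B)}$. By maximality and the monotonicity of $r$ and $r'$, this set is both $r$-good and $r'$-good. Lemma \ref{lem:key} with $A=B$ gives $|B|\le4L(|B|/K+K^{r(B)})$. Since $4L/K\le\frac12$, we get $|B|\le8LK^{r(B)}$.
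\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose a nonempty $A\subseteq\Omega$ maximizing $|A|K^{-r(A)}$, and put $e=r(A)$. Then $A$ is $r$-good, and comparing it with $\Omega$ gives
\begin{equation}
\label{eq:step1}
|\Omega|\le K^{D-e}|A| .
\end{equation}
If $e=0$, then $|A|=1$ by Lemma \ref{lem:basic}(iii), and $|\Omega|\le K^D\le K^{2D-1}$.

Suppose $e\ge1$. The set $A^+=\{t\in A:t\ge\med A\}$ contains at least half of $A$. Choose a nonempty $B\subseteq A^+$ maximizing $|B|K^{-r'(B)}$, and put $e'=r'(B)$. Then $B$ is $r'$-good, $\med A\le\med B$, and
\begin{equation}
\label{eq:step2}
|A|\le2K^{D-e'}|B| .
\end{equation}
Apply Lemma \ref{lem:key}. Its set $B'$ has $r(B')\le e-1$ and $r'(B')\le e'$, so Lemma \ref{lem:crude} gives $|B'|\le8LK^{e+e'-1}$. For the other term in Lemma \ref{lem:key}, use $K^e$ if $e'\ge1$ and $L$ if $e'=0$. In both cases it is at most $LK^{e+e'-1}$. Hence $|B|\le36L^2K^{e+e'-1}$. Together with (\ref{eq:step1}) and (\ref{eq:step2}), this gives $|\Omega|\le72L^2K^{2D-1}$.

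In either case,
\[
2^{L-1}\le M\le1+k^2|\Omega|\le73\,k^2L^{4D}(6k/\gamma)^{2D-1}.
\]
Taking logarithms gives $L\le4D\log_2L+O(D\ln(k/\gamma))$, so $L=O(D\ln(kD/\gamma))$. Substituting this back proves the bound for every finite initial part of the run, and hence for the whole run.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
The idea is to use one hierarchy of sets for label $1$ at long time scales and another for label $2$ at short time scales. The numbers of levels add up in the length of the stream, but only the larger of them counts toward the dimension.

\begin{proof}
Let $b=\lfloor1/(4kD\gamma)\rfloor$, so that $b\ge2$ and $b\ge1/(8kD\gamma)$. Put $n=b^{2D-1}$ and $\cX=\{0,\dots,n-1\}$. The stream presents the instances in increasing order, with independent uniform labels $y_x\in\{1,2\}$.

An \textit{interval of height $i$} is a set $[zb^i,(z+1)b^i)\subseteq\cX$ with $z$ an integer. Intervals of height $D-1$ are called \textit{windows}. For an interval $I$, let $I^{(l)}=\{x\in I:y_x=l\}$. Let $\mathcal A$ consist of
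\begin{itemize}
\item the sets $I^{(1)}$, for $I$ of height between $D-1$ and $2D-2$;
\item the windows;
\item the sets $I^{(2)}$, for $I$ of height between $0$ and $D-2$.
\end{itemize}
For $A\in\mathcal A$, let $h_A^+$ equal $1$ on $A$ and $2$ elsewhere, and let $h_A^-$ equal $2$ on $A$ and $1$ elsewhere. The class $\cH$ consists of these hypotheses and the $k$ constants.

\textit{The dimension.} Say that $A$ \textit{splits} $V$ if $V\cap A$ and $V\setminus A$ are both nonempty. By definition, for $i\ge0$ we have $\dim(V)\le i$ whenever every $A\in\mathcal A$ that splits $V$ has $\dim(V\cap A)\le i-1$. Any two intervals are nested or disjoint. So a set that splits $I^{(2)}\in\mathcal A$ meets it in a set $J^{(2)}\in\mathcal A$ of smaller height, and a set that splits $I^{(1)}\in\mathcal A$ meets it in a set $J^{(1)}\in\mathcal A$ of smaller height. By induction on the height $i$ of $I$,
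\[
\dim(I^{(2)})\le i\le D-2,\qquad\dim(I^{(1)})\le i-(D-1)\le D-1 .
\]
If $D=1$, a window is a single point. If $D\ge2$, a set that splits a window $W$ meets it in $W^{(1)}$ or in some $I^{(2)}\in\mathcal A$, and both have dimension at most $D-2$. In either case $\dim(W)\le D-1$. Thus every member of $\mathcal A$ has dimension at most $D-1$, and $\dim(\cX)\le D$.

\textit{The weak learner.} Fix $1\le t\le n$ and put $t_0=b^{D-1}\lfloor t/b^{D-1}\rfloor$. Using base $b$ expansions, partition $[0,t_0)$ into intervals $I$, with at most $b$ of each height from $D-1$ to $2D-2$. Partition $[t_0,t)$ into intervals $J$, with at most $b$ of each height from $0$ to $D-2$. Let $W$ be the window starting at $t_0$, which is omitted if $t_0=t$. For every $x<t$,
\[
\ind(y_x=1)=\sum_I\ind(x\in I^{(1)})+\ind(x\in W)-\sum_J\ind(x\in J^{(2)}).
\]
Let $q_+$ and $q_-$ be the numbers of terms with a plus and a minus sign. Then $\gamma(q_++q_-)\le2Db\gamma\le\frac1{2k}\le\frac{1-\gamma}k$.

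Define $\mu_t$ by giving mass $\gamma$ to $h_A^+$ for each plus term $A$, and mass $\gamma$ to $h_A^-$ for each minus term $A$. At $x<t$, these hypotheses put mass $\gamma(q_-+\ind(y_x=1))$ on label $1$ and mass $\gamma(q_+-1+\ind(y_x=2))$ on label $2$. Give the constants $1$ and $2$ the masses $\frac{1-\gamma}k-\gamma q_-$ and $\frac{1-\gamma}k-\gamma(q_+-1)$, and give every other constant mass $\frac{1-\gamma}k$. These masses are nonnegative and sum to one. For $h\sim\mu_t$ and $x<t$, the law of $h(x)$ is exactly $\unif_\gamma^{y_x}$.

Given a query whose largest instance is $t-1$, let $WL$ return a cheapest hypothesis in the support of $\mu_t$, breaking ties lexicographically. Its cost is at most the $\mu_t$-average cost, so $WL$ satisfies Definition \ref{def:wl}.

\textit{The mistakes.} The distribution $\mu_t$, including the values of its hypotheses on all of $\cX$, depends only on $y_0,\dots,y_{t-1}$. So everything the booster sees before predicting on $x$ is independent of $y_x$. It makes at least $n/2$ mistakes in expectation over the labels, and hence for some fixed choice of them.
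\end{proof}

\section{Proof of Theorem \ref{thm:harmonic}}
\label{app:harmonic}
\subsection{The Hilbert transform over a Littlestone class}
In this appendix $m=2^L$. For $g\in\mathbb R^m$ and $j\in[m]$, put
\[
(Hg)(j)=\sum_{t=1}^m\frac{g(t)}{j-t+\frac12}.
\]
For integers $z$ we have $\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i(z+1/2)\theta}d\theta=\frac{\mathrm i}{\pi(z+1/2)}$. The Cauchy--Schwarz inequality and Parseval's identity therefore give Hilbert's inequality, $\|Hg\|_2\le\pi\|g\|_2$.

Let $J$ be uniform on $[m]$, and let $[m]=I_0\supset I_1\supset\dots\supset I_L=\{J\}$ be the dyadic intervals containing it. Let $\xi_i=1$ if $I_i$ is the left half of $I_{i-1}$, and $\xi_i=-1$ otherwise. These are independent uniform signs. For a dyadic interval $I$ with $|I|\ge2$, define $v_I\in\mathbb R^m$ by
\[
\langle v_I,g\rangle=\tfrac12\big(\text{mean of $Hg$ on the left half of $I$}-\text{mean of $Hg$ on the right half}\big).
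\]
With $\Delta_i(g)=\xi_i\langle v_{I_{i-1}},g\rangle$, we have the martingale expansion
\begin{equation}
\label{eq:expansion}
(Hg)(J)=\frac1m\sum_{j=1}^m(Hg)(j)+\sum_{i=1}^L\Delta_i(g).
\end{equation}
The first lemma is classical. It is the bounded mean oscillation of the Hilbert transform together with a John--Nirenberg estimate.

\begin{lemma}
\label{lem:bmo}
We have $\|v_I\|_1\le7$ for all $I$. For every fixed $g\in[-1,1]^m$ and $0\le p\le q\le L$,
\[
\E\Big[\exp\Big(\frac1{21}\sum_{p<i\le q}\Delta_i(g)\Big)\,\Big|\,I_p\Big]\le\sqrt2 .
\]
\end{lemma}

\begin{proof}
Let $I$ have length $\ell$. Write $g=g_1+g_2$, where $g_1$ is the restriction of $g$ to the points within distance $\ell$ of $I$. There are at most $3\ell$ such points, so the mean of $(Hg_1)^2$ on $I$ is at most $3\pi^2$. For $j,j'\in I$,
\[
|(Hg_2)(j)-(Hg_2)(j')|\le2\sum_{u>\ell}\frac{\ell}{(u-\frac12)^2}\le2 .
\]
So the standard deviation of $Hg$ on $I$ is at most $\pi\sqrt3+1<7$. By orthogonality of martingale differences,
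\begin{equation}
\label{eq:variance}
\E\Big[\sum_{i>p}\Delta_i(g)^2\,\Big|\,I_p\Big]\le49 .
\end{equation}
In particular $|\langle v_I,g\rangle|\le7$ for all $g\in[-1,1]^m$, which means $\|v_I\|_1\le7$.

Put $\lambda=\frac1{21}$ and $c_i=\cosh(2\lambda\Delta_i(g))-1$, which is determined by $I_{i-1}$. Since $|2\lambda\Delta_i(g)|\le1$, we have $c_i\le4\lambda^2\Delta_i(g)^2$. So (\ref{eq:variance}) gives $\E[\sum_{i>p}c_i\mid I_p]\le\frac12$. The products $Q_p=\prod_{p<i\le q}(1+c_i)$ satisfy $Q_p=1+\sum_{p<i\le q}c_iQ_i$. Downward induction on $p$ then gives $\E[Q_p\mid I_p]\le2$. Finally, $\exp(2\lambda\sum_{p<i\le q}\Delta_i(g))/Q_p$ has conditional mean $1$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The next lemma lets the function depend on the point at which its transform is evaluated. The proof learns this function with the SOA, using one random example per scale.

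\begin{lemma}
\label{lem:maximal}
Let $\Ldim(\cH)\le d$ and $L\ge d\ge1$. Fix instances $x_t$ and functions $\varphi_t:[k]\to[-1,1]$ for $t\in[m]$. For $f:\cX\to[k]$, write $g_f(t)=\varphi_t(f(x_t))$. Then for any $h_1,\dots,h_m\in\cH$,
\[
\frac1m\sum_{j=1}^m(Hg_{h_j})(j)\le28\,d\ln\frac{6kL}d .
\]
\end{lemma}

\begin{proof}
For each $I$, choose a distribution $\nu_I$ on $[m]$ with $|v_I(t)|\le7\nu_I(t)$ for all $t$. Draw $\tau(I)\sim\nu_I$, independently of each other and of $J$. Run the SOA on the instances $x_{\tau(I_0)},\dots,x_{\tau(I_{L-1})}$, labeled by $h_J$. Let $f_i:\cX\to[k]$ be its prediction rule at step $i$. The first term of (\ref{eq:expansion}) is at most $\pi$ by Hilbert's inequality, so
\begin{equation}
\label{eq:split}
(Hg_{h_J})(J)\le\pi+\sum_i\Delta_i(g_{h_J}-g_{f_i})+\sum_i\Delta_i(g_{f_i}).
\end{equation}

For the first sum, note that
\[
|\Delta_i(g_{h_J}-g_{f_i})|\le14\,\nu_{I_{i-1}}\{t:f_i(x_t)\ne h_J(x_t)\}.
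\]
The measure on the right is the probability of a mistake at step $i$, given $J$ and the earlier draws. The SOA makes at most $d$ mistakes, so the first sum has expectation at most $14d$.

For the second sum, condition on the whole family $\tau$. Then $J$ is still uniform. Fix a possible record $\rho$. Let $f_i^\rho$ be the rules obtained by restricting the SOA's class exactly at the steps, and with the labels, listed in $\rho$. If the class becomes empty, use a fixed constant rule. Put $Z_\rho=\sum_i\Delta_i(g_{f_i^\rho})$. The second sum in (\ref{eq:split}) is at most $\max_\rho Z_\rho$.

The steps listed in $\rho$ cut $\{1,\dots,L\}$ into at most $d+1$ blocks $(p,q]$. On each block the rule $f_i^\rho$ does not change with $i$, and it is determined by $I_p$. Applying Lemma \ref{lem:bmo} to the blocks from last to first gives $\E e^{Z_\rho/21}\le2^{(d+1)/2}\le2^d$. There are at most $(3kL/d)^d$ records. By Jensen's inequality,
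\[
\E\max_\rho Z_\rho\le21\ln\sum_\rho\E e^{Z_\rho/21}\le21\,d\ln\frac{6kL}d .
\]
Taking expectations in (\ref{eq:split}) and using $\pi+14d\le7d\ln12$ completes the proof.
\end{proof}

\subsection{The upper bound}
\begin{proof}[Proof of Theorem \ref{thm:harmonic}(a)]
Suppose HarmonicBoost makes at least $m=2^L$ mistakes, with $L\ge d$. Put $\varphi_t(l)=\ind(l=y_t)-\ind(l=\hat y_t)$. For each $j$, condition (\ref{eq:edge}) gives
\[
\sum_{t\le j}\frac{g_{h_j}(t)}{j-t+\frac12}\ge\gamma\sum_{t\le j}\frac1{j-t+\frac12}\ge\gamma\ln j .
\]
For each $t$, the label $\hat y_t$ received at least as many votes as $y_t$. The vote of $h_j$ had weight $1/(t-j-\frac12)$, so
\[
\sum_{j<t}\frac{g_{h_j}(t)}{j-t+\frac12}\ge0 .
\]
Adding these inequalities over $j,t\in[m]$ gives $\sum_j(Hg_{h_j})(j)\ge\gamma\ln m!\ge\frac\gamma2m\ln m$. By Lemma \ref{lem:maximal}, $u=L/d$ satisfies $u\le\frac{81}\gamma\ln(6ku)$. Since $\ln u\le\ln\frac{162}\gamma+\frac{\gamma u}{162}$, we obtain
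\[
L\le\frac{162\,d}\gamma\ln\frac{972k}\gamma .
\]
As $k/\gamma\ge2$, the number of mistakes is $(k/\gamma)^{O(d/\gamma)}$.
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem \ref{thm:harmonic}(b)]
Let $r=\lfloor1/\gamma\rfloor\ge\frac1{2\gamma}$ and $b=\lfloor2^{d-2}/r\rfloor$. The assumption on $d$ gives $b\ge2^{d/2}$, so $n:=b^r\ge2^{d/(4\gamma)}$. Present $\cX=\{0,\dots,n-1\}$ in order, with independent uniform labels $y_x\in[k]$.

A \textit{block} is a set $[zb^{i+1},zb^{i+1}+z'b^i)\subseteq\cX$ with integers $z\ge0$, $0\le i<r$ and $1\le z'\le b$. Each point lies in at most $rb$ blocks, and each set $[0,t)$ is a disjoint union of at most $r$ blocks. For $I$ a block or the empty set, and $l\in[k]$, let $h_{I,l}(x)$ equal $y_x$ on $I$ and $l$ elsewhere. These hypotheses form $\cH$.

To bound $\Ldim(\cH)$, consider a learner that knows $\cH$ and faces an unknown $h_{I,l}$. It predicts $y_x$ until its first mistake, which reveals $l$. It then predicts $l$ until its second mistake, which reveals a point of $I$. At most $rb\le2^{d-2}$ candidates remain, and following their plurality vote halves their number at every further mistake. Hence $\Ldim(\cH)\le d$.

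Write $[0,t)$ as a disjoint union of $q\le r$ blocks. Let $\mu_t$ give mass $\gamma/k$ to $h_{I,l}$ for each of these blocks $I$ and each $l$, and mass $(1-q\gamma)/k$ to each constant. For $h\sim\mu_t$ and $x<t$, the law of $h(x)$ is $\unif_\gamma^{y_x}$. Also, $\mu_t$ depends only on $y_0,\dots,y_{t-1}$. Define $WL$ from these distributions as in Appendix \ref{app:lower}. It has edge $\gamma$, and each prediction of the booster is independent of the current label. So the booster makes at least $(1-\frac1k)n\ge\frac n2$ expected mistakes for some choice of the labels.
\end{proof}

\end{document}
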